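# Blind Target Detection via Network Reciprocity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network filtering locates the targets of an external perturbation after learning the network from unperturbed training data. We ask whether the targets can be found when there are no such data, so that every sample has been perturbed at $s$ unknown units and the network is unknown. We show that they can, from a number of samples that does not depend on the size of the network. The information comes from the symmetry of the response matrix of a Gaussian graphical model. For generic parameters and experiments with disjoint targets, a connected network permits this for every placement of the targets exactly when it is $(s+1)$-connected. For globally rigid networks we determine the exact worst-case number of experiments, which falls from $\binom{s+2}{2}$ to $2s+1$ as the dimension of rigidity grows. In particular, three single-target experiments suffice on every 2-connected network. The recovery is stable under small noise.

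## I. Introduction

When an external effect is applied to a few units of an interacting system, many other units respond. Finding the units that were hit directly is an inverse problem, and it is usually solved in two stages: the system is first calibrated, and the calibrated system is then inverted. In this paper we consider what can be done when the first stage is unavailable. We are given only a few perturbed samples, and we know neither their targets nor the interactions among the units.

The two-stage approach was developed for drug target prediction by di Bernardo *et al.* [1] and by Cosgrove *et al.* [2], who called it network filtering. Yang and Kolaczyk [3] analyzed it in a conditional Gaussian model, assuming an unperturbed training sample, a sparse network and a bound on the eigenvalue ratio. Griffin *et al.* [4] extended it to several data types and to likelihood ratio tests, again estimating the network from controls. The expression compendia that motivated this work, however, consist largely of perturbed samples. It is natural to ask whether such samples can calibrate one another.

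Existing results on blind recovery need either many samples or a known network. Dictionary learning [5], [6] recovers sparse inputs together with the matrix acting on them, which for $p$ units requires at least $p$ samples. This is also the route taken in [7] for an unknown undirected network with sparse inputs. Blind identification of graph filters [8], [9] assumes that the weighted graph is given. Closer in spirit to our method are the reciprocity calibration of transducers [10] and the cross-relation method for multichannel deconvolution [11], which eliminate an unknown system by comparing experiments in pairs. We are not aware of an earlier result that locates sparse inputs to an unknown network from a number of samples independent of $p$.

Here we show that this is possible in the model of [3], and we characterize the connected networks for which it is possible. We then determine how many experiments are needed. The answer is governed by graph rigidity, which has previously entered the theory of Gaussian graphical models through maximum likelihood thresholds [12].

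Section II gives the model and the method. Section III states the identifiability results and examines their conditions for several network topologies. Section IV treats noise, and Section V discusses what remains open. All proofs are in the appendices.

## II. Blind Filtering: Model and Methodology

Let $G$ be a graph on the units $1,\dots,p$. Write $\mathbb S^G$ for the space of symmetric matrices whose off-diagonal entries vanish outside the edges of $G$. A network is a positive definite $\Omega\in\mathbb S^G$, and we set $\Sigma=\Omega^{-1}$. We observe $n$ independent samples
$$\tilde y_a\sim N(\Sigma\phi_a,\ \sigma^2\Sigma),\qquad a=1,\dots,n. \tag{1}$$
This is the test model of [3], including its zero baseline mean. There $\Omega=I-B$, whereas we leave the diagonal free. We collect the samples in $\tilde Y$, the external effects in $\Phi$, and the mean responses $y_a=\Sigma\phi_a$ in $Y=\Sigma\Phi$.

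A *pattern* is a list $T=(T_1,\dots,T_n)$ of $s$-element sets of units. A *design* is a pattern whose sets are pairwise disjoint. We assume that $\phi_a$ has support $S_a$, where $S=(S_1,\dots,S_n)$ is an unknown design. For given $G$ and $S$, a property holds *generically* if it holds outside the zero set of a nonzero polynomial in the free entries of $(\Omega,\Phi)$.

An *explanation* of $Y$ is a matrix $\Psi=\Omega'Y$ with at most $s$ nonzero entries in each column, where $\Omega'$ is any positive definite matrix. The matrix $\Omega'$ need not be sparse, and the supports of the columns of $\Psi$ may overlap. We say that $\Phi$ is *identified* if every explanation is a multiple of $\Phi$. One common scale factor is unavoidable, since $\Omega$ and $\Phi$ can be rescaled together.

The method rests on the identity
$$\phi_a^Ty_b=\phi_b^Ty_a\qquad\text{for all }a,b, \tag{2}$$
in which the network does not appear. Apart from positivity, (2) is all that $Y$ tells us. Indeed, $\Psi=\Omega'Y$ makes $\Psi^TY$ symmetric positive definite. Conversely, if $\Psi^TY$ is symmetric positive definite, we may take $\Omega'=\Psi(\Psi^TY)^{-1}\Psi^T+\Pi$, where $\Pi$ is the orthogonal projection onto the complement of the column space of $Y$.

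For example, if three experiments have single targets $k_1,k_2,k_3$, then (2) gives
$$Y_{k_1,2}\,Y_{k_2,3}\,Y_{k_3,1}=Y_{k_2,1}\,Y_{k_3,2}\,Y_{k_1,3}.$$
The question is whether any other triple of distinct units passes this test.

In general, let $\mathcal D$ be the set of matrices supported on some design. We estimate the direction of $\Phi$ by
$$\hat\Phi\in\arg\min\left\{\|\Psi^T\tilde Y-\tilde Y^T\Psi\|_F:\ \Psi\in\mathcal D,\ \|\Psi\|_F=1\right\}. \tag{3}$$
This requires one singular value computation per design, and no knowledge of $G$, $\Omega$ or $\sigma$.

## III. Identifiability of $\Phi$

With $n<p$, the mean responses cannot determine an unrestricted network. Our first result says when they nevertheless determine the targets.

**Theorem 1.** *For every $s\ge1$ there is a number $n_0(s)$, with $n_0(1)=3$, such that the following hold.*

*(a) If $G$ is $(s+1)$-connected and $n\ge n_0(s)$, then for every design, $\Phi$ is generically identified.*

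*(b) If $G$ is connected but not $(s+1)$-connected, and $2\le n\le p/(2s)$, then there is a design for which, generically, $Y$ has an explanation with different targets.*

*Remark 1:* Part (a) places no bound on the degrees or the eigenvalues of the network, and $n_0$ does not depend on $p$. Symmetry is essential. If an arbitrary invertible matrix were allowed in place of $\Omega'$, every sparse $\Psi$ of full column rank would explain $Y$.

The proof gives $n_0(s)=\exp(O(s^3))$. Under a stronger condition on $G$ we can find the exact number of experiments. Recall that $G$ is *globally rigid in $\mathbb R^r$* if a generic placement of its vertices in $\mathbb R^r$ is determined, up to isometry, by the lengths of its edges. For integers $c>s$, define
$$n^*(s,c)=\begin{cases}\left\lceil\dfrac{c(c+1)}{2(c-s)}\right\rceil,& s<c\le 2s,\\[3mm] 2s+1,& c\ge 2s.\end{cases} \tag{4}$$

**Theorem 2.** *Let $p>c>s$.*

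*(a) Suppose that $G$ is globally rigid in $\mathbb R^{c-1}$ and $n\ge n^*(s,c)$. Then for every design, generically, each $\Psi\in\mathcal D$ for which $\Psi^TY$ is symmetric is a multiple of $\Phi$.*

*(b) If in addition $c\ge2s+1$ or $s=1$, then $\Phi$ is generically identified. That is, explanations with overlapping supports are excluded as well.*

*(c) Suppose that $n<n^*(s,c)$ and $p\ge c+2ns$. Then there are a graph $G$, globally rigid in $\mathbb R^{c-1}$, and two designs with no unit in common, such that no rule given $G$ and $Y$ returns the correct design for almost all parameters under both.*

*Remark 2:* The number $2s+1$ is where the $\binom n2$ equations (2) first outnumber the $ns-1$ unknown amplitude ratios. Formula (4) shows when a network supplies that many independent equations, and what it costs when it does not. For $s=4$ and $c=5,6,7,8$, the numbers of experiments are $15,11,10,9$.

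*Remark 3:* The positive conclusions are invariant under $(\Omega,\Phi)\mapsto(D\Omega D,D\Phi)$ for positive diagonal $D$. By Fubini's theorem they also hold for almost every network of the form $\Omega=I-B$ used in [3]. The negative conclusions are stated for a free diagonal.

*Remark 4:* Decoded experiments can take the place of training data. A later mean response $y=\Sigma\phi$ satisfies $Y^T\phi=\Phi^Ty$, which is an ordinary sparse linear system for $\phi$. The argument at the end of Appendix B-C shows that, on an $(s+1)$-connected network, it generically determines an $s$-sparse $\phi$ up to the common scale factor. The new targets may overlap the old ones.

### A. The connectivity condition

The obstruction in Theorem 1(b) is local. If $s$ units cut off a region containing no targets, the responses inside the region are linear combinations of the responses at those units. A target on the cut can then be exchanged for one inside the region.

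The content of part (a) is that nothing else goes wrong. Its proof lets the covariance degenerate to rank $s+1$, so that units become points and target sets become hyperplanes. The main step shows that a large family of these hyperplanes cannot be forced by the graph to share a line, except through a common unit.

### B. The rigidity condition

Global rigidity in $\mathbb R^{c-1}$ implies $c$-connectivity when $p>c$, and for $c=2$ the two are equivalent [13]. Hence three single-target experiments suffice on every 2-connected network. In general, every $r(r+1)$-connected graph is globally rigid in $\mathbb R^r$ [14]. So $2s+1$ experiments identify $\Phi$ on every $2s(2s+1)$-connected network.

Two of the random topologies studied in [3] need much less. For fixed $c$, the Erdős–Rényi process becomes globally rigid in $\mathbb R^{c-1}$, with high probability, at the moment its minimum degree reaches $c$ [15]. The topological condition of Theorem 2(a) with $c=s+1$ is then met as soon as that of Theorem 1(a) is.

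Next consider a Barabási–Albert graph grown from a clique on $c$ vertices, with each new vertex joined to $c$ distinct earlier ones. Each new vertex is located by its distances to those $c$ vertices, so the graph is globally rigid in $\mathbb R^{c-1}$. Its last vertex has degree $c$. Blind detection for every design is therefore possible exactly when $s<c$, and then $n^*(s,c)$ experiments determine the design.

## IV. Accuracy of the Blind Filtering

We now return to the noisy samples (1). Let $\operatorname{dist}(\Psi)$ be the Frobenius distance from $\Psi$ to the line spanned by $\Phi$, and define the margin
$$\gamma=\inf\left\{\frac{\|\Psi^TY-Y^T\Psi\|_F}{\operatorname{dist}(\Psi)}:\ \Psi\in\mathcal D,\ \operatorname{dist}(\Psi)>0\right\}.$$

**Theorem 3.** *Under the hypotheses of Theorem 1(a) or Theorem 2(a), generically $\gamma>0$. For $0<\eta<1$, put*
$$\tau=\sigma\,\lambda_{\max}^{1/2}(\Sigma)\left(\sqrt n+\sqrt s+\sqrt{2s\log p+2\log(1/\eta)}\right).$$
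*If $\gamma>0$, then with probability at least $1-\eta$ the estimator (3) satisfies*
$$\operatorname{dist}(\hat\Phi)\le4\tau/\gamma .$$
*On the same event, $\hat\Phi$ has exactly the support of $\Phi$, provided that $8\tau\|\Phi\|_F<\gamma\,\phi_{\min}$. Here $\phi_{\min}$ is the smallest magnitude of a nonzero entry of $\Phi$.*

*Remark 5:* For fixed generic parameters, the probability of missing a target thus decays exponentially in $\sigma^{-2}$. The negative results also carry over to (1). Two parameter values with the same $Y$ give laws whose total variation distance is less than one and does not depend on $\sigma$. No procedure can be consistent at both as $\sigma\to0$.

## V. Discussion

We have shown that perturbed samples can locate their own targets, without training data and without an estimate of the network. Connectivity decides whether this is possible, and global rigidity gives the exact number of experiments.

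Some questions remain open. We do not know whether $c$-connectivity can replace global rigidity in Theorem 2(a) when $c\ge3$. For $s\ge2$ and $c\le2s$, our exact count is proved only against competitors with disjoint targets. We give no uniform lower bound on $\gamma$, which can be very small when the targets of different experiments interact weakly, so Theorem 3 is a small-noise result. Finally, (3) is an exhaustive search, and takes polynomial time only for fixed $n$ and $s$.

## Appendix A. Preliminaries

For a pattern $T$, let
$$\mathcal N_T(Y)=\{\Psi:\ \operatorname{supp}\psi_a\subseteq T_a\text{ for all }a,\ \ \Psi^TY\text{ symmetric}\}.$$
This is a linear space. We write $u_i$ for the $i$th row of a matrix $U$, viewed as a column vector, and $N[i]$ for the set consisting of $i$ and its neighbors.

Let $\mathcal C_G$ be the real Zariski closure of $\{\Omega^{-1}:\Omega\in\mathbb S^G,\ \Omega\succ0\}$. It is closed, and it contains the inverse of every invertible element of $\mathbb S^G$.

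Suppose that a polynomial in $(\Sigma,\Phi)$ is nonzero at some $(\Sigma_0,\Phi_0)$, with $\Sigma_0\in\mathcal C_G$ and $\Phi_0$ supported within $S$. Then it is generically nonzero. Applying this to the minors of a linear system gives
$$\dim\mathcal N_T(Y)\le\dim\mathcal N_T(\Sigma_0\Phi_0)\quad\text{generically}. \tag{5}$$
There are finitely many patterns, so we may choose $(\Sigma_0,\Phi_0)$ separately for each.

For $p>c$, call $U\in\mathbb R^{p\times c}$ a *frame* of $G$ if any $c$ of its rows are independent and its columns form a basis of the kernel of some $\Omega_0\in\mathbb S^G$. The next lemma collects consequences of known results. The argument for (i) follows Alfakih and Ye [16], and (iii) is essentially in [17].

**Lemma 1.** *Let $p>c\ge2$.*

*(i) If $U$ is a frame, then $\Gamma\mapsto U^T\Gamma U$ maps $\mathbb S^G$ onto the symmetric $c\times c$ matrices.*

*(ii) If $U$ is a frame, then $UQU^T\in\mathcal C_G$ for every symmetric $Q$.*

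*(iii) If $G$ is $c$-connected, it has a frame with $c$ columns.*

*(iv) If $G$ is globally rigid in $\mathbb R^{c-1}$, then $\mathcal C_G$ contains every symmetric matrix of rank at most $c$.*

*Proof.* (i) Row $i$ of $\Omega_0$ is nonzero, since otherwise the kernel would contain $e_i$, which has at least $c$ zeros. This row is a linear relation among the $u_j$ with $j\in N[i]$. So there are more than $c$ of these vectors, and they span $\mathbb R^c$. If a symmetric $M$ is orthogonal to the image of the map, then $u_j^TMu_i=0$ for all $j\in N[i]$. Hence $Mu_i=0$ for every $i$, and $M=0$.

(ii) For invertible $Q$, choose $\Gamma\in\mathbb S^G$ with $U^T\Gamma U=Q^{-1}$. Block inversion with respect to $\ker\Omega_0$ and its orthogonal complement gives $(\Gamma+t\Omega_0)^{-1}\to UQU^T$ as $t\to\infty$. Singular $Q$ follow by taking limits.

(iii) Lovász, Saks and Schrijver [18] proved that the vertices of a $c$-connected graph can be assigned vectors in $\mathbb R^{p-c}$, any $p-c$ of them independent, with distinct nonadjacent vertices receiving orthogonal vectors. Their Gram matrix lies in $\mathbb S^G$. Its kernel has dimension $c$, and each nonzero kernel vector has fewer than $c$ zeros. A basis of this kernel is a frame.

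(iv) Gortler, Healy and Thurston [19] proved that if $G$ is globally rigid in $\mathbb R^{c-1}$ and $p>c$, every generic placement $q_1,\dots,q_p$ has an equilibrium stress matrix of rank $p-c$. Equivalently, the matrix with rows $(1,q_i^T)$ is a frame. Multiplying the rows of a frame by nonzero scalars gives another frame. Frames are therefore dense in $\mathbb R^{p\times c}$, and (ii) applies. ∎

**Lemma 2.** *Let $\Sigma_0=UQU^T$, with $Q$ symmetric and invertible. Suppose that the vectors $x_a=U^T\phi_a$ span $\mathbb R^c$, and that for each $a$ the vectors $u_j$, $j\in T_a$, form a basis of a subspace $V_a$. Then $\mathcal N_T(\Sigma_0\Phi)$ is isomorphic to*
$$\{A\in\mathbb R^{c\times c}:\ QA\text{ symmetric},\ \ Ax_a\in V_a\text{ for all }a\}.$$

*Proof.* Put $x_a'=U^T\psi_a$, which ranges over $V_a$ and determines $\psi_a$. The defining condition is $x_a'^TQx_b=x_b'^TQx_a$. If $\sum\alpha_ax_a=0$, this gives $(\sum\alpha_ax_a')^TQx_b=0$ for all $b$, so $\sum\alpha_ax_a'=0$. Thus $x_a'=Ax_a$ for a unique $A$, and the condition says that $QA$ is symmetric. ∎

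We also use the defect form of Rado's theorem [20], stated here for kernels. Let $F_1,\dots,F_n$ be spaces of linear functionals on a finite-dimensional real vector space, and choose $\delta$ generic functionals from each. Their common kernel has dimension
$$\max_{I\subseteq\{1,\dots,n\}}\{d(I)-\delta(n-|I|)\}, \tag{6}$$
where $d(I)$ is the dimension of the common kernel of all the functionals in the spaces $F_a$, $a\in I$.

## Appendix B. Proof of Theorem 1

In subsections A–C, $G$ is $(s+1)$-connected and
$$c=s+1,\qquad m=s+1+3^{\,s+\binom{s+2}{2}},\qquad n_1=2m+\tbinom{s+2}{2}.$$
A *sunflower* is a family of distinct sets whose pairwise intersections all equal one set, its *core*. Given a frame $U$ and a set $R$ of units, write $H(R)=\operatorname{span}\{u_i:i\in R\}$. This is a hyperplane when $|R|=s$.

### A. Hyperplanes of a frame

**Lemma 3.** *$G$ has a frame such that $\bigcap_{a=1}^mH(R_a)=H(C)$ for every sunflower $R_1,\dots,R_m$ of $s$-sets with core $C$.*

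*Proof.* Start from the frame in Lemma 1(iii). The symmetric matrices of corank $c$ form a manifold with tangent space $\{\Gamma:U^T\Gamma U=0\}$. By Lemma 1(i), it meets $\mathbb S^G$ transversally. Near our starting point, the intersection is therefore a manifold $\mathcal L$ with tangent space $\{\Gamma\in\mathbb S^G:U^T\Gamma U=0\}$, on which the frame $U$ can be chosen smoothly.

The dimensions of the finitely many intersections of hyperplanes $H(R)$ are upper semicontinuous on $\mathcal L$. Choose $\Omega_0\in\mathcal L$ minimizing their sum. All of them are then constant near $\Omega_0$. We show that the frame at $\Omega_0$ has the required property.

Suppose instead that some $z\in\bigcap_aH(R_a)$ lies outside $H(C)$. Write $z=U^T\zeta_a$ with $\zeta_a$ supported on $R_a$. Then $\zeta_a(k_a)\ne0$ for some $k_a\in R_a\setminus C$. Since $U^T(\zeta_a-\zeta_1)=0$, there are vectors $g_a$ with
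$$\Omega_0g_a=\zeta_a-\zeta_1 .$$
Let $h_a$ be a normal to $H(R_a)$, and put $f_a=Uh_a$. The vector $f_a$ lies in $\ker\Omega_0$ and vanishes exactly on $R_a$. All the $h_a$ are orthogonal to $z$. After relabeling the sets at the outset, we may suppose that $h_1,\dots,h_r$ is a basis of their span, where $r\le s$.

*Step 1: differentiation.* Move along a curve in $\mathcal L$ with initial velocity $\Gamma$. The intersection has constant dimension, so $z$ and the $\zeta_a$ extend smoothly along the curve. Differentiating $z=U^T\zeta_a$ and using $f_a^T\dot\zeta_a=0$ gives $h_a^T\dot z=\zeta_a^T\dot Uh_a$. Also $\Omega_0\dot U=-\Gamma U$. Hence, whenever $\sum\alpha_ah_a=0$,
$$0=\sum_a\alpha_a(\zeta_a-\zeta_1)^T\dot Uh_a=-\sum_a\alpha_a\,g_a^T\Gamma f_a .$$
This holds for every $\Gamma\in\mathbb S^G$ with $U^T\Gamma U=0$. Consequently there is a symmetric $M$ such that
$$\sum_a\alpha_a(g_af_a^T+f_ag_a^T)\doteq UMU^T, \tag{7}$$
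where $\doteq$ denotes equality on the diagonal and on the edges of $G$.

*Step 2: a variety of bounded degree.* For $\beta\in\mathbb C^r$ and a complex symmetric $c\times c$ matrix $M$, put
$$f=\sum_{b\le r}\beta_bf_b,\qquad X=\sum_{b\le r}\beta_b(g_bf_b^T+f_bg_b^T)+UMU^T .$$
Let $\mathcal W$ be the set of pairs $(\beta,M)$ satisfying
$$2X_{ij}f(i)f(j)=X_{ii}f(j)^2+X_{jj}f(i)^2\quad\text{for every edge }ij,$$
$$X_{ij}f(l)=X_{il}f(j)\quad\text{for every }i\in C\text{ and all neighbors }j,l\text{ of }i.$$
By (7), for each $a>r$ there is a pair $P_a$ at which $f=f_a$ and $X\doteq g_af_a^T+f_ag_a^T$. Substitution shows that $P_a\in\mathcal W$.

By Bézout's inequality, a subset of $\mathbb C^N$ defined by any number of equations of degree at most three has at most $3^N$ irreducible components [21]. Here $N\le s+\binom{s+2}2$, so $m-r>3^N$. Thus some component $\mathcal W_0$ contains two points $P_a$ and $P_{a'}$ with $a\ne a'$.

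*Step 3: a contradiction on $\mathcal W_0$.* Since $R_a\cap R_{a'}=C$, the function $f(i)$ vanishes identically on $\mathcal W_0$ exactly when $i\in C$. Define rational functions on $\mathcal W_0$ by
$$\theta_i=\frac{X_{ii}}{2f(i)}\quad(i\notin C),\qquad\theta_i=\frac{X_{ij}}{f(j)}\quad(i\in C),$$
where $j$ is any neighbor of $i$ outside $C$. The equations of $\mathcal W$ show that the choice of $j$ is immaterial, and that
$$X_{ij}=\theta_if(j)+\theta_jf(i)\qquad\text{for }j\notin C,\ i\in N[j]. \tag{8}$$

Each $\theta_i$ is regular at $P_a$, with value $g_a(i)$. For $i\notin R_a$ this follows from the definition. For $i\in R_a$, choose a neighbor $j\notin R_a$, which exists because all degrees exceed $s$, and solve (8) for $\theta_i$.

Now take $k=k_a$. By (8) and $\Omega_0f=0$,
$$(\Omega_0X)_{kk}=f(k)\,(\Omega_0\theta)_k .$$
On the other hand, $\Omega_0X=\sum_{b\le r}\beta_b(\zeta_b-\zeta_1)f_b^T$. Row $k$ of this matrix is zero, because $k\notin R_1\cup\dots\cup R_r$. As $f(k)$ is not identically zero on $\mathcal W_0$, we get $(\Omega_0\theta)_k=0$. Evaluating at $P_a$ gives $\zeta_a(k)=0$, a contradiction. ∎

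### B. Sunflower patterns

For a set $I$ of experiments, let $Y_{\bullet I}$ be the corresponding columns of $Y$. Generically,
$$\text{any }s+1\text{ rows of }Y_{\bullet I}\text{ are independent whenever }|I|\ge s+1. \tag{9}$$
To see this, specialize to $\Sigma_0=UU^T$ and let each $\phi_a$ be a coordinate vector. Each minor of order $s+1$ becomes a product of two nonzero minors of $U$.

**Lemma 4.** *Let $n\ge n_1$, and let the pattern $T$ be a sunflower with core $C$. The following hold generically. If $C=\emptyset$, then $\mathcal N_T(Y)\subseteq\mathbb R\Phi$. If $C\neq\emptyset$, every element of $\mathcal N_T(Y)$ has rank at most $|C|$.*

*Proof.* Use the frame of Lemma 3. Let $h_a$ and $v_a$ be normals to $H(S_a)$ and $H(T_a)$. Any $m$ of the $h_a$ span $\mathbb R^c$, and any $m$ of the $v_a$ span $H(C)^\perp$. For $|I|\ge2m$, let
$$\mathcal B_I=\{A\in\mathbb C^{c\times c}:\ A^Tv_a\in\mathbb Ch_a\text{ for all }a\in I\}.$$
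Its real elements are the matrices that map $H(S_a)$ into $H(T_a)$ for all $a\in I$.

For $A\in\mathcal B_I$ there are two possibilities.

- $A^Tv_a=0$ for $m$ indices. Then the image of $A$ lies in the complexification of $H(C)$.
- $A^Tv_a\ne0$ for $m$ indices. Then $A^T$ maps the complexification of $H(C)^\perp$ onto $\mathbb C^c$, so $C=\emptyset$ and $A$ is invertible.

When $C=\emptyset$, every nonzero element of $\mathcal B_I$ is therefore invertible. Since every complex pencil has a singular member, $\dim\mathcal B_I\le1$. For a nonscalar $A$, the symmetric $Q$ with $QA$ symmetric form a proper subspace. We can thus choose an invertible symmetric $Q$ for which $QA$ is not symmetric for any nonscalar real $A$ in any $\mathcal B_I$. When $C\ne\emptyset$, take $Q$ to be the identity.

Specialize to $\Sigma_0=UQU^T$, with $x_a=U^T\phi_a$ generic in $H(S_a)$. These vectors span $\mathbb R^c$, so Lemma 2 applies. Use (6) on the space $\{A:QA\text{ symmetric}\}$, with $\delta=1$ and
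$$F_a=\{A\mapsto v_a^TAx:\ x\in H(S_a)\}.$$
The terms with $|I|<2m$ are negative, by the choice of $n_1$.

Suppose that $C=\emptyset$ and $|I|\ge2m$. Then $d(I)=1$ if $T_a=S_a$ for all $a\in I$, and $d(I)=0$ otherwise. So the dimension in (6) is one if $T=S$ and zero otherwise. By (5), the first claim follows.

Suppose that $C\ne\emptyset$ and $|I|\ge2m$. Then $d(I)$ is at most $\binom{|C|+1}2$, the dimension of the symmetric matrices with image in $H(C)$. By (5), this also bounds $\dim\mathcal N_T(Y)$ generically. But $\mathcal N_T(Y)$ contains $JY$ for every symmetric $J$ supported on $C\times C$. By (9), these matrices form a space of exactly that dimension. They therefore make up all of $\mathcal N_T(Y)$, and each has rank at most $|C|$. ∎

### C. Proof of part (a)

For $s=1$ the claim follows from Theorem 2(b), since 2-connected graphs are globally rigid in $\mathbb R$. For $s\ge2$, let $n_0=s\cdot s!\,n_1^s$.

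Let $\Psi$ be an explanation, and enlarge its column supports to a pattern $T$. Since $\Psi$ has full column rank, no set occurs in $T$ more than $s$ times. The Erdős–Rado lemma [22] states that any family of more than $s!(n_1-1)^s$ distinct $s$-sets contains a sunflower with $n_1$ members. Let $I$ index such a sunflower.

Apply Lemma 4 to the experiments in $I$. The matrix $\Psi_{\bullet I}$ has rank $n_1>s$, so the core is empty and $\Psi_{\bullet I}=\lambda\Phi_{\bullet I}$ with $\lambda\ne0$. For $a\notin I$, reciprocity then gives
$$Y_{\bullet I}^T\psi_a=\Psi_{\bullet I}^Ty_a=\lambda\Phi_{\bullet I}^Ty_a=\lambda Y_{\bullet I}^T\phi_a .$$

The matrix $Y_{\bullet I}$ does not depend on $\phi_a$. If $T_a\ne S_a$, then by (9) some row of $Y_{\bullet I}$ indexed by $S_a$ lies outside the span of the rows indexed by $T_a$. For generic $\phi_a$, so does $Y_{\bullet I}^T\phi_a$, contradicting the last display. Hence $T_a=S_a$, and (9) gives $\psi_a=\lambda\phi_a$. ∎

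### D. Proof of part (b)

Choose a separator $C$ with $|C|\le s$, and let $L$ be a smallest component of $G-C$. At least $p/2\ge ns$ units lie outside $L$. So there is a design avoiding $L$ with $C\subseteq S_1$.

The rows of $\Omega Y=\Phi$ indexed by $L$ give $Y_{L\bullet}=KY_{C\bullet}$, where $K=-\Omega_{LL}^{-1}\Omega_{LC}$. As $G$ is connected, generically some entry $K_{jk}$ is nonzero. The vector $v=e_j-\sum_{l\in C}K_{jl}e_l$ satisfies $v^TY=0$.

Form $\Psi$ from $\Phi$ by adding $(\Phi_{k1}/K_{jk})v$ to the first column. This removes the target $k$ and introduces the target $j$. Since $\Psi^TY=\Phi^TY$ is symmetric positive definite, $\Psi$ is an explanation. ∎

## Appendix C. Proof of Theorem 2

Put $\delta=c-s$ and $\Delta=\binom{c+1}2-n\delta$. For $0\le\ell\le c$, direct expansion gives
$$\binom{c-\ell+1}2-\delta(n-\ell)=\Delta-\frac{\ell(2s+1-\ell)}2 . \tag{10}$$

**Lemma 5.** *Suppose that $\min(c,n)\le2s$. Let $x_a,w_a\in\mathbb R^c$ be nonzero vectors such that any $\min(c,n)$ of the $x_a$ are independent and $w_a^Tx_b\ne0$ for $a\ne b$. Let $\epsilon\in\{0,1\}$ be the dimension of the space of $\lambda\in\mathbb R^n$ satisfying*
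$$\lambda_a\,w_a^Tx_b=\lambda_b\,w_b^Tx_a\qquad\text{for all }a,b. \tag{11}$$
*Then there are $s$-dimensional subspaces $V_a\ni w_a$ such that*
$$\dim\{A\text{ symmetric}:\ Ax_a\in V_a\text{ for all }a\}\le\max(\Delta,\epsilon).$$

*Proof.* Let $V_a$ be the orthogonal complement of $\delta$ generic vectors in $w_a^\perp$. By (6), it suffices to bound $d(I)-\delta(n-|I|)$, where $d(I)$ is the dimension of the space of symmetric $A$ with $Ax_a\in\mathbb Rw_a$ for all $a\in I$.

Write $Ax_a=\lambda_aw_a$ and $\ell=|I|$. Symmetry of $A$ implies (11) for $a,b\in I$, so $(\lambda_a)_{a\in I}$ lies in a space of dimension at most one. There are four cases.

- If $\ell=0$, the term equals $\Delta$.
- If $1\le\ell\le c$, then $d(I)\le1+\binom{c-\ell+1}2$. Since $\ell\le2s$, (10) bounds the term by $\Delta$.
- If $c<\ell<n$, then $\lambda$ determines $A$. So $d(I)\le1$, and the term is at most zero.
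- If $c<\ell=n$, the term is at most $\epsilon$. ∎

### A. Proof of part (a)

By Lemma 1(iv), we may specialize to $\Sigma_0=UU^T$ for any $U$ with $\min(c,2s)$ columns. We may therefore assume $c\le2s$. Then $\Delta\le0$ and $n\ge c+1\ge3$. Fix a design $T$. We must show that, generically, $\dim\mathcal N_T(Y)$ is at most one if $T=S$, and is zero otherwise.

We first choose representatives $k_a\in S_a$ and $j_a\in T_a$, such that each $k_a$ lying in $\bigcup_bT_b$ is one of the $j_b$. If $T=S$, take $j_a=k_a$.

If $T\ne S$, we also arrange that $j_a\ne k_a$ for some $a$. Match the units of $\bigcup S_a$ bijectively with those of $\bigcup T_a$, matching each common unit with itself. The matched pairs are the edges of an $s$-regular bipartite multigraph between the sets $S_a$ and the sets $T_b$. By König's theorem, every edge lies in a perfect matching. Take a perfect matching containing the edge of some $k\in S_a\setminus T_a$. Its edges supply the representatives. Relabel the experiments so that $j_1\ne k_1$.

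Give all the representatives generic rows $u_i\in\mathbb R^c$, and set
$$\phi_a=e_{k_a},\qquad x_a=u_{k_a},\qquad w_a=u_{j_a}.$$
The remaining $s-1$ rows indexed by each $T_a$ are still free, so we can realize the subspaces $V_a$ of Lemma 5. By Lemma 2 and (5), generically $\dim\mathcal N_T(Y)\le\epsilon$. This settles the case $T=S$.

If $T\ne S$ and $\epsilon=1$, multiplying three of the equations (11) gives
$$(u_{j_1}^Tu_{k_2})(u_{j_2}^Tu_{k_3})(u_{j_3}^Tu_{k_1})=(u_{j_2}^Tu_{k_1})(u_{j_3}^Tu_{k_2})(u_{j_1}^Tu_{k_3}).$$
The rows are generic, so this must be a polynomial identity. For $c\ge2$, the polynomials $u_i^Tu_j$ are irreducible over $\mathbb R$, including when $i=j$. Different unordered pairs give nonproportional polynomials. Hence $\{j_1,k_2\}$ equals one of
$$\{j_2,k_1\},\qquad\{j_3,k_2\},\qquad\{j_1,k_3\}.$$
The first is impossible because $j_1\ne j_2$ and $j_1\ne k_1$. The second would force $j_1=j_3$, and the third $k_2=k_3$. So $\epsilon=0$. ∎

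### B. Proof of part (b)

Explanations have full column rank. For $s=1$ they therefore lie in $\mathcal D$, and part (a) applies.

Suppose that $c\ge2s+1$. It is enough to treat $n=2s+1$, since for larger $n$ we can apply that case to every subset of $2s+1$ experiments. By part (a), it remains to show that if $T$ is not a design, then generically $\mathcal N_T(Y)$ has no element of full column rank.

Let $W=\bigcup T_a$. For each $\Psi$ of full column rank supported within $T$, symmetry of $\Psi^TY$ imposes $\binom n2=ns$ independent linear conditions on $Y_{W\bullet}$. Up to scale, $\Psi$ has $ns-1$ parameters. The matrices $Y_{W\bullet}$ admitting such a $\Psi$ thus form a semialgebraic set of positive codimension. This set lies in the zero set of a nonzero polynomial $P(Y_{W\bullet})$. We need one admissible specialization at which $P\ne0$.

Since $|W|<ns$, some true target $k$ lies outside $W$. Say $k\in S_n$. Choose a generic $p\times n$ matrix $Y^0$, so that $P\ne0$ there.

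For the first $2s$ experiments, the equations (2) with supports in $S$ have $2s^2$ unknowns and number only $s(2s-1)$. They therefore have nonzero solutions. Whether a given column vanishes on all solutions is a rank condition. For generic $Y^0$, it has the same answer for every column, by symmetry among the experiments. Hence there is a solution $\phi_1^0,\dots,\phi_{2s}^0$ with every column nonzero.

Put $\phi_n^0=e_k$, and reset $Y^0_{kb}=(\phi_b^0)^Ty_n^0$ for $b<n$. This changes neither $P$ nor the equations already solved, and it makes $M=\Phi_0^TY^0$ symmetric. Adding a small multiple of $\Phi_0$ to $Y^0$ makes $M$ invertible while keeping $P\ne0$.

Now $\Sigma_0=Y^0M^{-1}(Y^0)^T$ has rank $n\le c$, so it lies in $\mathcal C_G$ by Lemma 1(iv). It satisfies $\Sigma_0\Phi_0=Y^0$, as required. ∎

### C. Proof of part (c)

The hypothesis gives $\min(c,n)\le2s$ and $\Delta\ge1$. For $c>2s$, the latter follows from (10) with $\ell=n$.

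Partition the units into a set $C$ of size $c$, blocks $B_a=S_a\cup T_a$ of size $2s$ for $1\le a\le n$, and a possibly empty remainder $B_0$. Let $G$ be the union of the cliques on the sets $C\cup B_a$. Every vertex outside $C$ is located by its distances to the clique $C$, so $G$ is globally rigid in $\mathbb R^{c-1}$.

The blocks are conditionally independent given $C$. The networks on $G$ are therefore smoothly parametrized by
$$\Sigma=UQU^T+\operatorname{diag}(0_C,D_0,D_1,\dots,D_n),$$
where $U_{C\bullet}$ is the identity, the other rows of $U$ are free, and $Q$ and the $D_a$ are positive definite. Under either design,
$$y_a=U\xi_a+r_a,\qquad\xi_a=QU^T\phi_a,\qquad r_a=D_a\phi_a,$$
with $r_a$ supported on $B_a$. Let $\pi_S$ and $\pi_T$ be the maps from the parameters to $(U,\xi,r)$ under the two designs.

Apply Lemma 5 with generic $w_a=x_a$. Since $\Delta\ge1$, the map
$$A\mapsto(Ax_a\bmod V_a)_{a\le n}$$
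on symmetric matrices has a kernel of dimension at most $\Delta$, and so is onto.

We now choose a base point for each design. Let $Q$ be the identity. Let the rows of $U$ indexed by $S_a$ be a basis of $V_a$ with sum $x_a$, and give $T_a$ the same rows. Let $\phi_a$ be the indicator vector of $S_a$ under the first design, and of $T_a$ under the second. In each case choose $D_a\succ0$ so that $r_a$ is the indicator vector of $B_a$. This is possible because $\phi_a^Tr_a>0$.

The two maps take the same value at these base points, and both are submersions there. Indeed, $U$ is free. With $U$ fixed, $\dot\xi_a=\dot Qx_a+U^T\dot\phi_a$ takes all values jointly, by the surjectivity just proved. Finally, $\dot D_a$ adjusts $\dot r_a$ arbitrarily.

Some open set of triples $(U,\xi,r)$ is therefore covered by both maps, each of which is locally a coordinate projection. A rule that is correct for almost all parameters under $S$ must return $S$ at almost every point of this open set. The same holds for $T$, and the two requirements are incompatible. ∎

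## Appendix D. Proof of Theorem 3

By Theorem 2(a), or by Lemma 4 with empty core, generically $\mathcal N_T(Y)\subseteq\mathbb R\Phi$ for every design $T$. On each of the finitely many subspaces making up $\mathcal D$, the norm of $\Psi^TY-Y^T\Psi$ is at least a positive constant times the distance to $\mathcal N_T(Y)$. Hence $\gamma>0$.

Let $E=\tilde Y-Y$. A standard Gaussian $s\times n$ matrix has operator norm above $\sqrt n+\sqrt s+t$ with probability at most $e^{-t^2/2}$ [23]. A union bound shows that, with probability at least $1-\eta$, we have $\|E_{R\bullet}\|_2\le\tau$ for every $s$-set $R$.

On this event, $\|\Psi^TE\|_F\le\tau$ for every $\Psi\in\mathcal D$ of unit norm. The objective in (3) is therefore within $2\tau$ of its noiseless value, which is zero at $\bar\Phi=\Phi/\|\Phi\|_F$. It follows that
$$\gamma\operatorname{dist}(\hat\Phi)\le\|\hat\Phi^TY-Y^T\hat\Phi\|_F\le4\tau .$$

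For the last claim, put $\mu=\phi_{\min}/\|\Phi\|_F\le1$, and write $\hat\Phi=\lambda\bar\Phi+\Xi$ with $\Xi$ orthogonal to $\bar\Phi$. The hypothesis gives $\|\Xi\|_F<\mu/2$, and so $|\lambda|>\sqrt3/2$. Every entry of $\hat\Phi$ at a true target is then nonzero. Each column of $\hat\Phi$ has at most $s$ nonzero entries, so the supports agree. ∎
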